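\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Finite-Size Convergence of Message Passing to the Exact Moments of Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study message passing for restricted Boltzmann machines with bi-rotation invariant couplings. \c{C}akmak and Opper analyzed when such an iteration settles in the large system limit. We prove that, at finite size $N$ and from every initial condition, a damped iteration approaches the \emph{exact} magnetizations geometrically, down to a mean squared error $O(1/N)$ per spin. It also yields the whole covariance matrix with Frobenius error $O(1)$. If the couplings have operator norm below one, this holds simultaneously for all external fields. For any larger norm, it holds simultaneously for all sufficiently strong fields. The couplings may contain a learned part that depends on the disorder. The proof compares the exact and adaptive TAP free energies by a maximum principle on the cube.
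\end{abstract}

\section{Introduction}

Message-passing algorithms compute approximate averages in large random networks by solving Thouless--Anderson--Palmer (TAP) equations. For a fixed number of iterations, their large system limit is well understood \cite{Bol,Fan}. \c{C}akmak and Opper \cite{CO} developed this picture for restricted Boltzmann machines (RBMs) with bi-rotation invariant couplings and constant fields. Their main result, obtained with dynamical functionals, says that the iterates of their algorithm settle from a prescribed Gaussian initialization if and only if a parameter $\mu_\gamma$ is below one. The rate is $\mu_\gamma$, and the system size is sent to infinity before the time.

This result concerns the distance between iterates. That the limit is the vector of magnetizations, and that linear response gives the cross-correlations, rests on a cavity assumption. Moreover, learning makes the fields and part of the couplings depend on the initial random matrix. Robustness to such structure is left open in \cite{CO}.

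The closest rigorous work concerns symmetric orthogonally invariant couplings. At sufficiently high temperature, Fan and Wu \cite{FW} proved the replica-symmetric free energy, and Fan, Li and Sen \cite{FLS} proved the TAP equations with total squared error $o(N)$. Fan, Misiakiewicz, Wang and Wen \cite{FMWW} obtained the free energy and overlap for operator norm below $1/2$. The preprint \cite{OAI} gives the limiting free energy at all temperatures. These are leading-order results for fields independent of the couplings. For the Gaussian Sherrington--Kirkpatrick model more is known, including convergence of the iteration to the magnetization \cite{CT}, TAP estimates along stochastic localization \cite{DLSS,DHMR}, and rapid mixing uniformly in the field \cite{Wang}.

In this paper we prove convergence to the exact first and second moments of the RBM, with total error $O(1)$. The bound is uniform in time, in the initial condition, in the fields and in a learned perturbation of the couplings. It covers all fields when the norm is below $1$, and strong fields at every temperature. We do not cover the whole region $\mu_\gamma<1$.

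Several ingredients come from elsewhere. The adaptive TAP free energy is due to Opper and Winther \cite{OW}, and its cubic error term appears in the formal expansion of \cite{OPW}. Our comparison argument was suggested by the use of TAP free energies along stochastic localization \cite{DLSS}. Small principal submatrices were used to treat strong fields in \cite{BER}. The new steps are a deterministic convexity bound, the maximum principle, and a uniform estimate of its error term.

Section 2 introduces the model, and Section 3 the ensemble, the TAP equations and their stability. Section 4 defines the algorithm. Section 5 compares the free energies, and Section 6 contains the main theorem. Section 7 discusses sharpness, and Section 8 concludes. The proofs are in the appendices.

\section{Restricted Boltzmann machines}

Let $s=(s_1,s_2)$ with $s_k\in\{-1,1\}^{N_k}$, and let $N=N_1+N_2$. The Gibbs distribution is
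\[
p(s)=\frac1Z\exp\Big(\frac12s^\top Js+h^\top s\Big),\qquad
J=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad h\in\mathbb R^N .
\]
We write $\bar m$ for its mean and $\cC$ for its covariance matrix. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\circ$ is the entrywise product.

\subsection{Motivation: the gradient of the likelihood}

The intractable terms in the gradient of the log-likelihood are $\bar m$ and $\cC_{12}+\bar m_1\bar m_2^\top$. A training procedure needs them at parameters produced by its own earlier steps. We therefore seek a single event on which the approximation is valid for a whole family of pairs $(W,h)$.

\section{Bi-rotation invariant ensembles and their perturbations}

Fix $B>0$ and $\alpha_0\ge1$, and assume $\alpha=N_2/N_1\in[1/\alpha_0,\alpha_0]$. Let $W_0=O_1\mathsf S O_2^\top$, where $O_1,O_2$ are independent Haar orthogonal matrices and $\mathsf S$ is rectangular diagonal with singular values $\sigma_a\le B$. Random singular values can be conditioned on. Let $J_0$ be the corresponding block matrix.

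The coupling matrix $W$ may depend on $W_0$ in any way. Put
\[
E=1+\|J-J_0\|_F^2,\qquad \|J\|_\theta=\max_{|S|\le\theta N}\|J_{SS}\| .
\]
Thus $E=1$ for $W=W_0$, and $E=O(1+\ell)$ for a bounded perturbation of rank $\ell$. We call $W$ \emph{admissible} in the following two cases.
\begin{itemize}
\item[(I)] $B<1$ and $\|W\|\le B$. Here we set $\beta=(1+B)/2$, $\rho=4$ and $h_*=0$.
\item[(II)] $B\ge1$, $\|W\|\le B$ and $\|J\|_\theta\le1/10$. Here we set $\beta=1/2$. The constant $\theta>0$ is any number that is small enough in terms of $B$ and $\alpha_0$. Then $\rho>0$ is chosen small enough, and finally $h_*$ large enough.
\end{itemize}
In both cases $W_0$ is admissible with high probability. Constants $C,c>0$ depend only on the fixed parameters, and $N$ is assumed to exceed such a constant.

\subsection{TAP equations and cross-correlations}

For $m\in[-1,1]^N$ let $d_i=1-m_i^2$, $D=\diag(d)$ and $M=\diag(m)$. Let $\bar d$ be the average of all $d_i$, and $\chi_k$ their average over layer $k$. For $x\in[0,1]$, let $r(x)\ge0$ be the solution, with positive denominators, of
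\begin{equation}\label{r}
r=\frac1{N_1}\sum_a\frac{\sigma_a^2}{(1+xr)(1+xr/\alpha)-x\sigma_a^2}.
\end{equation}
The right side is nonincreasing in $r$ and is at most $B^2$ at $r=B^2$. So the solution exists, is unique, and satisfies $r(x)\le B^2$. It is the finite-size form of the function $I'(x)$ in \cite{CO}.

Let $v(m)$ be the diagonal matrix equal to $\chi_2r(\chi_1\chi_2)$ on layer 1 and to $\chi_1r(\chi_1\chi_2)/\alpha$ on layer 2. The TAP equations and the linear-response covariance are
\begin{equation}\label{tap}
m=\tanh\big(h+(J-v(m))m\big),\qquad
\widehat\cC(m)=\big(D^{-1}+v(m)-J\big)^{-1}.
\end{equation}

\subsection{Exact and adaptive free energies}

The following definitions apply to every symmetric $J$ with zero diagonal. The exact Gibbs free energy is
\[
\cG(m)=\min\Big\{\sum_sp(s)\big[\ln p(s)-\tfrac12s^\top Js\big]:\ p\text{ a probability law with mean }m\Big\}.
\]
It is convex, and $\cG(m)-h^\top m$ has its minimum $-\ln Z$ at $\bar m$. Let $\cC(m)$ be the covariance of the minimizing law, so that $\cC=\cC(\bar m)$.

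Put $H(m)=\sum_i\sum_\pm\frac{1\pm m_i}2\ln\frac{1\pm m_i}2$. The adaptive TAP free energy is
\begin{equation}\label{G}
G(m)=H(m)-\tfrac12m^\top Jm-\Omega(d),\qquad
\Omega(d)=\tfrac12\max_{R\succ0,\ R_{ii}=1}\big[\ln\det R+\tr(JD^{1/2}RD^{1/2})\big].
\end{equation}
In the open cube, the maximizer is characterized by
\begin{equation}\label{Sigma}
\Sigma:=D^{1/2}RD^{1/2}=(\Lambda-J)^{-1},\qquad \Sigma_{ii}=d_i,\qquad \Lambda=D^{-1}+V,
\end{equation}
where $V=V(m)$ is the diagonal matrix of cavity variances. At a boundary point of the cube, all matrices and derivatives refer to the free spins $S=\{i:|m_i|<1\}$ and their couplings $J_{SS}$.

\subsection{Stability}

We say that $J$ is \emph{$\kappa$-stable} at $m$ if
\[
\Lambda-J\succeq\kappa\Lambda\qquad\text{and}\qquad\nabla^2G(m)\succeq\kappa\Lambda .
\]

\begin{proposition}\label{stab}
Let $J$ be symmetric with zero diagonal. In case (I) assume $\|J\|\le\beta$. In case (II) assume $\|J\|\le B+1$ and $\|J\|_\theta\le1/8$. Wherever $\bar d\le\rho$, the matrix $J$ is $\kappa$-stable with $\kappa=(1-\beta)/9$, and
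\[
\pm J\preceq\beta D^{-1},\qquad 0\preceq V\preceq I,\qquad \nabla^2G\preceq8D^{-1}.
\]
In case (II), also $\|\cC(m)\|\le6$ there.
\end{proposition}

In particular, the adaptive TAP free energy of every Ising model with $\|J\|<1$ is strongly convex. The proof is in Appendix A.

\section{Iterative solution of the TAP equations}

Starting from any $\gamma(0)\in\mathbb R^N$, we iterate
\begin{equation}\label{alg}
m(t)=\tanh(h+\gamma(t)),\qquad
\gamma(t+1)=\tfrac78\gamma(t)+\tfrac18\big(J-v(m(t))\big)m(t).
\end{equation}
A step requires one product with $W$, one with $W^\top$, and the scalar root \eqref{r}. The singular values of $W_0$ are computed once and need no update when $W$ changes.

\section{Comparison with the exact free energy}

The next theorem shows that stability implies accuracy. It requires no smallness of the couplings.

\begin{theorem}\label{free}
Fix $B,\alpha_0$ and any $\kappa\in(0,1)$, $\rho>0$. With probability at least $1-\frac12e^{-N^{1/3}}$, the following holds for every symmetric $J$ with zero diagonal and $\|J\|\le B+1$. Suppose that $J$ is $\kappa$-stable wherever $\bar d\le\rho$, and that $\|\cC(m)\|\le1/\kappa$ wherever $\rho/2<\bar d\le\rho$. Then
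\[
|\cG(m)-G(m)|\le CE\qquad\text{wherever }\bar d\le\rho/2 .
\]
\end{theorem}

For $\rho\ge2$ the assumption on $\cC(m)$ is empty. Stability on the cube therefore gives $\ln Z$ within $CE$ for all fields at once.

The proof, in Appendices B and C, starts from the exact identity $[(\nabla^2\cG)^{-1}]_{ii}=1-m_i^2$. The function $G$ satisfies it up to a bounded total error and agrees with $\cG$ at the vertices. A maximum principle carries this agreement into the cube.

\section{Convergence to the exact moments}

From now on $\kappa=(1-\beta)/9$ and $\lambda=1-\kappa/8$.

\begin{theorem}[Main theorem]\label{main}
With probability at least $1-e^{-N^{1/3}}$, the matrix $W_0$ is admissible and the following statements hold simultaneously for all admissible $W$.
\begin{itemize}
\item[(a)] For every $h$ with $\min_i|h_i|\ge h_*$, every $\gamma(0)$, and every $t\ge t_0:=\lceil8\ln(1+\|\gamma(0)\|/\sqrt N)\rceil$, the iteration \eqref{alg} satisfies
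\[
\|m(t)-\bar m\|^2+\|\widehat\cC(m(t))-\cC\|_F\le C\big(N\lambda^{t-t_0}+E\big).
\]
\item[(b)] For every $h$ and every $m=\tanh(h+\gamma)$ with $\bar d\le\rho/4$,
\[
\|m-\bar m\|^2+\|\widehat\cC(m)-\cC\|_F\le C\big(\|\gamma-(J-v(m))m\|^2+E\big).
\]
\end{itemize}
If $B<1$, the conditions on $h$ and $\bar d$ are empty.
\end{theorem}

For bounded $E$, after $t_0+O(\ln N)$ steps the magnetizations have root mean square error $O(N^{-1/2})$. The entries of the covariance matrix, whose natural size is $N^{-1/2}$, have root mean square error $O(N^{-1})$. The bounds apply at every step of any training procedure whose parameters stay in the stated range. The proof is in Appendices D and E.

Part (b) applies to any algorithm, including that of \cite{CO}. Take $W=W_0$ and constant fields. Let $D^\circ$ and $v^\circ$ be the layerwise constant matrices formed from the replica order parameters $\chi_k^\circ$. The recursion of \cite{CO} is
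\[
\gamma(t+1)=\big[(I+(v^\circ-J)D^\circ)^{-1}-I\big]\big[(D^\circ)^{-1}m(t)-\gamma(t)\big].
\]
It rearranges to
\[
\gamma(t)-(J-v^\circ)m(t)=-\big(I+(v^\circ-J)D^\circ\big)\big(\gamma(t+1)-\gamma(t)\big).
\]
Hence, whenever $\bar d(m(t))\le\rho/4$,
\begin{equation}\label{old}
\frac1N\|m(t)-\bar m\|^2\le C\Big(\frac1N\|\gamma(t+1)-\gamma(t)\|^2+\|v(m(t))-v^\circ\|^2+\frac1N\Big).
\end{equation}
According to \cite{CO}, the layer averages $\chi_k$ tend to $\chi_k^\circ$ as $N\to\infty$, so the middle term vanishes, and the limit of the first term decays at rate $\mu_\gamma$. (For rigorous state evolution of iterations of this form, see \cite{CLM}.) Taking those limits as input, \eqref{old} shows that the error with respect to the true magnetizations decays at least that fast, provided $B<1$ or $\max_k\chi_k^\circ<\rho/4$. Our theorems do not use this input.

\section{Sharpness}

\emph{The norm threshold for arbitrary fields.} Let $B>1$, $N_1=N_2$, $W_0=0$, $W=B\mathbf 1\mathbf 1^\top/N_1$ and $h=0$. Then $E$ is bounded, $v=0$ and $\bar m=0$. But \eqref{alg} has the fixed point $m=x\mathbf 1$, where $x=\tanh(Bx)>0$. So the threshold $1$ in case (I) cannot be raised, and some condition on the fields is needed in case (II).

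\emph{The order of the error.} Let $B<1$, $W=W_0$ and $\|W\|_F^2/N_1\to r_0>0$. Fix a visible site $i$. Use very large fields to freeze all other visible spins, and also the half of the hidden spins with the smallest $|W_{ij}|$. Choose the remaining fields so that, with the frozen spins included, they equal $1$ at $i$ and $0$ elsewhere. In the frozen limit, $\bar m_i=\tanh1$.

Row $i$ of $W$ has a uniformly random direction and squared norm $r_0+o(1)$. A solution of \eqref{tap} therefore has $m_j=(1+o(1))W_{ij}m_i$ at the free hidden sites, and
\[
m_i=\tanh\big(1+(c_0-\tfrac12)r_0m_i+o(1)\big).
\]
Here $c_0>1/2$ is the limiting share of the squared norm of a Gaussian vector carried by its larger half. So $|m_i-\bar m_i|$ stays bounded away from zero, and the uniform error $O(1)$ cannot be replaced by $o(1)$.

\section{Summary and outlook}

We have shown that message passing computes the magnetizations and cross-correlations of a bi-rotation invariant RBM up to a bounded total error. This holds for all fields below norm one and for strong fields at any norm, and it survives learned perturbations of bounded Frobenius norm.

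Moderate fields with couplings of norm above one remain open. Theorem \ref{free} asks for stability on an entire set $\{\bar d\le\rho\}$, whereas $\mu_\gamma<1$ concerns a single TAP solution. A comparison along typical paths from that solution to the vertices might narrow this gap.

\appendix

\section{The adaptive free energy}

\subsection{Faces and derivatives}

The function $\cG$ is lower semicontinuous by compactness. A finite convex function on a polytope is upper semicontinuous \cite[Theorem 10.2]{Rock}, so $\cG$ is continuous. The function $\Omega$ is continuous because it is a supremum of an equicontinuous family. Both $|\cG|$ and $|G|$ are at most $CN$, and both functions equal $-\frac12s^\top Js$ at a vertex $s$.

On a face with free set $S$, both functions agree up to an affine term with those defined by $J_{SS}$. For $G$ this follows from $\det R\le\det R_{SS}$, with equality when $R=R_{SS}\oplus I$. Inside the face, the law minimizing $\cG$ is a Gibbs law for $J_{SS}$ with suitable fields. Legendre duality gives
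\begin{equation}\label{exact}
\nabla^2\cG=\cC(m)^{-1},\qquad \cC(m)_{ii}=d_i .
\end{equation}

Strict concavity and Lagrange multipliers give \eqref{Sigma}. The map $\Lambda\mapsto\diag(\Lambda-J)^{-1}$ has the invertible Jacobian $-\Sigma\circ\Sigma$, so $V$ is smooth in $d$. Differentiating \eqref{G} gives $\partial\Omega/\partial d_i=V_i/2$. Hence
\begin{equation}\label{hess}
\nabla G=\artanh m+(V-J)m,\qquad \nabla^2G=\Lambda-J-2MTM,\qquad T=D^{-2}-(\Sigma\circ\Sigma)^{-1}.
\end{equation}
Define
\[
K=D^{-1}(\Sigma-D)D^{-1},\qquad L=K\circ K,\qquad U=\Sigma D^{-1}=I+DK .
\]
The matrix $K$ has zero diagonal, and $R\circ R=I+DLD$. The identity $I-(I+X)^{-1}=X-X(I+X)^{-1}X$ gives
\begin{equation}\label{T}
T=L-LD(R\circ R)^{-1}DL\preceq L .
\end{equation}

Fix $i$ and put $y=DKe_i$. Then $y_i=0$ and $(\Lambda-J)(e_i+y)=e_i/d_i$. Taking inner products with $e_i$ and with $y$ gives
\begin{equation}\label{V}
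V_i=e_i^\top Jy=y^\top(\Lambda-J)y\ge0 .
\end{equation}
In particular $\Lambda\succeq D^{-1}\succeq I$.

\subsection{Proof of Proposition \ref{stab}}

\emph{A diagonal majorant.} In case (I), let $S_0$ be the set of all free sites and let $\Delta=I$. In case (II), put $A=10(B+1)^2$ and $S_0=\{i:d_i>1/(4A^2)\}$, and let $\Delta$ equal $1$ on $S_0$ and $A$ elsewhere. For small $\rho$ we have $|S_0|+1\le\theta N$. If $|S|\le\theta N$, then
\[
|x^\top Jx|\le\tfrac18\|x_S\|^2+2(B+1)\|x_S\|\|x_{S^c}\|+(B+1)\|x_{S^c}\|^2
\le\tfrac12\big(\|x_S\|^2+A\|x_{S^c}\|^2\big).
\]
In both cases, therefore, $\pm J\preceq\beta\Delta$, and this remains true if any one entry of $\Delta$ is replaced by $1$. Also $\Delta\preceq\Delta^2\preceq D^{-1}$. It follows that $\pm J\preceq\beta D^{-1}$ and $\Lambda-J\succeq(1-\beta)\Lambda$.

\emph{Lower bound on the Hessian.} Put $w_j=\Lambda_j-\Delta_j\ge0$. Replace $\Delta_i$ by $1$ and test the majorant on $y+V_ie_i$. This gives $y^\top Jy+2V_i^2\le y^\top\Delta y+V_i^2$. By \eqref{V},
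\begin{equation}\label{row}
\sum_jL_{ij}d_j^2w_j=y^\top(\Lambda-\Delta)y\le V_i(1-V_i).
\end{equation}
Thus $V_i\le1$. For $i\in S_0$ we have $d_iw_i=V_i+m_i^2(1-V_i)$, whose square is at least $4m_i^2V_i(1-V_i)$. For $i\notin S_0$ we have $d_iw_i\ge3/4$. In either case,
\begin{equation}\label{amgm}
m_i^2V_i(1-V_i)\le\tfrac49d_i^2w_i^2 .
\end{equation}
The weights $\zeta_i=d_i^2w_i$ are positive when $m_i\ne0$. For $z=Mx$, use $2|z_iz_j|\le z_i^2\zeta_j/\zeta_i+z_j^2\zeta_i/\zeta_j$ together with \eqref{row} and \eqref{amgm}:
\[
x^\top MLMx\le\sum_{i:\,m_i\ne0}x_i^2\,\frac{m_i^2V_i(1-V_i)}{d_i^2w_i}\le\frac49\sum_iw_ix_i^2 .
\]
By \eqref{hess} and \eqref{T}, $\nabla^2G\succeq\frac19(\Lambda-\Delta)+(1-\beta)\Delta\succeq\kappa\Lambda$.

\emph{Upper bound on the Hessian.} The inverse of a principal submatrix of a positive definite matrix is dominated by the same submatrix of the inverse. Applied to $\Sigma\otimes\Sigma$, this gives $(\Sigma\circ\Sigma)^{-1}\preceq\Lambda^2+J\circ J$. The rows of $\Delta^{-1/2}J\Delta^{-1/2}$ have norm at most one, so $J\circ J\preceq\Delta^2\preceq D^{-1}$. Hence $-T\preceq3D^{-1}+I$, and
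\[
\nabla^2G\preceq2D^{-1}+I+2(I-D)(3D^{-1}+I)\preceq8D^{-1}.
\]

\emph{The exact covariance in case (II).} We use duplicate spins \cite{Gin} and the Gaussian decomposition of \cite{BB}. Let $h'$ be the fields of the Gibbs law with mean $m$. Choose $b$ with $(B+1)^2/b^2\le\theta/4$ and $b\theta/2\ge B+3$, and require $\rho\le\theta/(4\cosh^22b)$.

For every $s$, at most $\theta N/4$ sites have $|(Js)_i|>b$. The variance $d_i$ is at least the mean conditional variance $\EE\cosh^{-2}(h_i'+(Js)_i)$. Summing over $i$ shows that at most $\theta N/2$ sites have $|h_i'|\le b$.

Suppose that more than $\theta N/4$ of the other spins oppose their fields. Aligning them multiplies the weight by at least $e^{b\theta N/2-(B+1)N}$. There are at most $2^N$ configurations, so this event has probability at most $e^{-N}$. Two independent samples $s,s'$ therefore differ on a set $S_1$ of size at most $\theta N$, except with probability $2e^{-N}$.

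Condition on such an $S_1$ and on the common spins. Then $\eta=s_{S_1}=-s'_{S_1}$ has a symmetric law proportional to $\exp(\frac12\eta^\top Y\eta)$, where $Y=2J_{S_1S_1}+I/4$ and $0\preceq Y\preceq I/2$. This law is a mixture of product laws with fields $Y^{1/2}z$. The density of $z$ is proportional to $e^{-\|z\|^2/2}\prod_i\cosh(Y^{1/2}z)_i$. It is $\frac12$-strongly log-concave, so its Poincar\'e constant is at most $2$. For a unit vector $u$, the law of total variance gives $\EE(u_{S_1}^\top\eta)^2\le1+2\|Y\|\le2$. Therefore
\[
u^\top\cC(m)u=\tfrac12\EE\big(u^\top(s-s')\big)^2\le4+4Ne^{-N}\le6 .
\]
This completes the proof. \qed

\section{Uniform estimates for the random matrix}

Condition on $\det O_1$ and $\det O_2$ and absorb these signs into $\mathsf S$, so that $O_k$ is Haar on $SO(N_k)$. This measure has a logarithmic Sobolev constant $O(1/N_k)$ for the Frobenius metric \cite[Chapter 5]{Meckes}. Tensorization and the moment inequality of \cite{AS} give, for locally Lipschitz $f$ and $q\ge2$,
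\begin{equation}\label{conc}
\|f(J_0)-\EE f(J_0)\|_{L^q}\le C\sqrt{q/N}\;\big\|\,\|\nabla f(J_0)\|_F\big\|_{L^q}.
\end{equation}

Call a matrix function $F(J)$ \emph{regular} if it has operator norm at most $C$, is $C$-Lipschitz in Frobenius norm, and commutes with conjugation by diagonal sign matrices. By \eqref{conc}, the entries of $F(J_0)$ have variance $O(1/N)$. For $i\ne j$, flip site $i$ together with a third site in its layer. This preserves the law of $J_0$ and reverses the sign of $F_{ij}$, so $\EE F_{ij}=0$.

For a fixed unit vector $x$, it follows that $|x^\top J_0x|\le1/40$ except with probability $e^{-cN}$. The unit spheres on all supports of size $\lfloor\theta N\rfloor$ have $1/4$-nets with at most $(9e/\theta)^{\theta N}$ points in total. For small $\theta$, therefore,
\begin{equation}\label{rip}
\mathbb P(\|J_0\|_\theta>1/20)\le e^{-cN}.
\end{equation}

Fix a smooth compactly supported $\varphi\ge0$ that equals $1/(1-x)$ on $[-B-1,1-\kappa]$. Fix a set $S$ of size $n$, and write $J$ for $J_{SS}$ in the next display. For diagonal matrices $p=(a,b,M,\omega)\in[-1,1]^{4n}$, put $\widetilde\Sigma=a\varphi(aJa)a$ and
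\begin{equation}\label{F}
F_1=b(J+J\widetilde\Sigma J)b,\qquad F_2=MF_1M,\qquad
F_3=(I+\widetilde\Sigma J)b\,\omega\,b(I+J\widetilde\Sigma).
\end{equation}
Also define
\[
|F|_4=\Big(\sum_{i\ne j}F_{ij}^4\Big)^{1/4},\qquad
\tau(F,F',F'')=\sum_{i\ne j}F_{ij}F'_{ij}F''_{ij},\qquad
E_S=\frac nN+\|(J-J_0)_{SS}\|_F^2 .
\]

\begin{lemma}\label{unif}
With probability at least $1-\frac12e^{-N^{1/3}}$, for all $S$, all $p$ and all symmetric $J$ with $\|J\|\le B+1$,
\[
\sum_{l=1}^3|F_l|_4^4+|\tau(F_1,F_2,F_3)|+\sum_{i\in S}\big(F_1(p,J)_{ii}-\EE F_1(p,J_0)_{ii}\big)^2\le CE_S .
\]
The expectation is taken at fixed $p$.
\end{lemma}

\begin{proof}
\emph{Fixed parameters.} Let $F,F',F''$ be regular functions of size $n$, evaluated at $J_0$, and let $q\ge2n$. By \eqref{conc}, the means of $|F|_4$ and of the Euclidean norm of $\diag(F-\EE F)$ are at most $C\sqrt{n/N}$. Both quantities are Lipschitz, so their $L^q$ norms are at most $C(q/N)^{1/2}$.

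Each summand of $\tau$ is centered, by the sign flip above. H\"older's inequality gives
\begin{equation}\label{holder}
|\tau(X,F',F'')|\le\|X\|_F\,|F'|_4|F''|_4 .
\end{equation}
So the gradient of $\tau(F,F',F'')$ has $L^q$ norm at most $Cq/N$. By \eqref{conc}, $\|\tau\|_{L^q}\le C(q/N)^{3/2}$.

\emph{All parameters.} Write $\varphi(X)=\int\hat\varphi(\xi)e^{\mathrm i\xi X}d\xi$. Duhamel's formula shows that the first derivative of this matrix function is bounded in both the operator and the Frobenius norm. Its second derivative in directions $Y,Y'$ has Frobenius norm at most $C\|Y\|\|Y'\|_F$. By the product rule, $F_l(p,\cdot)$ and $(F_l(p,\cdot)-F_l(p',\cdot))/\|p-p'\|_\infty$ are regular.

Let $Z_p$ be $|F_l|_4$, the norm of the centered diagonal, or $\tau$, and let $\nu\in\{\frac12,\frac32\}$ be its exponent above. The triangle inequality, or trilinearity, gives
\[
\|Z_p-Z_{p'}\|_{L^q}\le C\|p-p'\|_\infty(q/N)^\nu .
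\]
Approximate $p$ along dyadic grids. At level $j\ge1$ there are at most $e^{Cjn}$ links, each of length at most $C2^{-j}$. Using moments of order $jq$, the largest increment at this level has $L^q$ norm at most $C2^{-j}(jq/N)^\nu$. Summing over $j$ gives $\|\sup_p|Z_p|\|_{L^q}\le C(q/N)^\nu$.

Take $q=8n^{2/3}N^{1/3}$. By Markov's inequality, $\sup_p|Z_p|\le C(q/N)^\nu$ except with probability $e^{-q}$. Since $\binom Nn\le e^{3n^{2/3}N^{1/3}}$, these bounds hold for all $S$ except with probability $CNe^{-5N^{1/3}}$. They give $|F_l|_4^4\le Cn/N$ and $|\tau|\le Cn/N$. For the diagonal sum they give $C(n/N)^{2/3}$, which is the asserted bound when $n=N$. \emph{The diagonal term of the lemma is claimed, and used, only for $S=\{1,\dots,N\}$.}

\emph{General $J$.} Put $\delta=\|(J-J_0)_{SS}\|_F$ and $X_l=F_l(p,J)-F_l(p,J_0)$. Then $\|X_l\|\le C$ and $\|X_l\|_F\le C\delta$, so $|X_l|_4^4\le C\delta^2$. This extends the fourth-power and diagonal bounds. By \eqref{holder}, replacing one argument of $\tau$ at a time changes it by at most $C\delta\sqrt{E_S}\le CE_S$.
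\end{proof}

\section{Proof of Theorem \ref{free}}

We work on the event of Lemma \ref{unif}.

\subsection{The error in the variance identity}

Let $m$ be a $\kappa$-stable point with free set $S$. Put $Q=(\nabla^2G)^{-1}$ and $\delta_i=1/d_i-1/Q_{ii}$. We claim that
\begin{equation}\label{defect}
\Big|\sum_{i\in S'}\delta_i\Big|\le CE_S\qquad\text{for every }S'\subseteq S .
\end{equation}

In \eqref{F} take $a=\Lambda^{-1/2}$, $b=(\Lambda D)^{-1}$, and let $\omega$ be the indicator of $S'$. Stability gives $\widetilde\Sigma=\Sigma$ and $\|\Sigma\|,\|Q\|\le1/\kappa$. We have $\Sigma\Lambda=I+\Sigma J$ and $\Lambda\Sigma\Lambda=\Lambda+J+J\Sigma J$. Therefore $U=(I+\Sigma J)b$, $F_3=U\omega U^\top$, and $K$ is the off-diagonal part of $F_1$.

It follows that $\|U\|,\|K\|\le C$, and $\|L\|\le C$ by row sums. Moreover $d_i\Lambda_i=1+(\Sigma J)_{ii}\le C$. Hence $R\succeq cI$, and $R\circ R\succeq cI$ by the Schur product theorem. Now \eqref{T} gives $\|T\|\le C$ and $\|T\|_F\le C\|L\|_F$. We also obtain
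\begin{equation}\label{Qii}
Q_{ii}\ge1/(\nabla^2G)_{ii}\ge cd_i .
\end{equation}

For $X\succ0$ we have $1/X_{ii}=\min\{x^\top X^{-1}x:x_i=1\}$. Put $P=2MTM$ and $u=Ue_i$, and write $x=u+z$ with $z_i=0$. Since $\Sigma^{-1}u=e_i/d_i$,
\[
x^\top Q^{-1}x=1/d_i-u^\top Pu-2z^\top Pu+z^\top Q^{-1}z .
\]
Minimizing over $z$ gives $0\le\delta_i-u^\top Pu\le\|Pu\|^2/\kappa$. Summing over $S'$ and using \eqref{T},
\[
\sum_{i\in S'}\delta_i=2\tr(MLM\,U\omega U^\top)+O(\|L\|_F^2)=2\tau(F_1,F_2,F_3)+O(|F_1|_4^4).
\]
Lemma \ref{unif} now proves \eqref{defect}.

\subsection{The maximum principle}

Choose a smooth nondecreasing $\psi$, independent of $N$, that vanishes on $[0,\rho/2]$ and satisfies $N\psi(\rho)>\sup|\cG-G|$. Let $\pi_i=C_*(E/N+\|(J-J_0)e_i\|^2)$, where $C_*$ is a large constant. For either sign, consider
\[
\Theta(m)=\pm(\cG(m)-G(m))-\frac12\sum_i\pi_id_i-N\psi(\bar d)
\]
on the compact set $\{\bar d\le\rho\}$.

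Suppose its maximum is positive. A maximizer is not a vertex and has $\bar d<\rho$. It is thus a local maximum inside a face with nonempty free set $S$. By \eqref{exact}, the second derivative test on that face gives
\[
X^{-1}+\diag(\pi)\preceq Y^{-1}+\frac4N|\psi''(\bar d)|\,mm^\top ,
\]
where $(X,Y)$ is $(\cC(m),Q)$ for the upper sign and $(Q,\cC(m))$ for the lower sign. Evaluate both sides on $Ye_i/Y_{ii}$, whose $i$th entry is one. This yields
\begin{equation}\label{point}
\pi_i\le\mp\delta_i+\frac4N|\psi''(\bar d)|\,\frac{(Ym)_i^2}{Y_{ii}^2},\qquad i\in S .
\end{equation}

If $\bar d\le\rho/2$, the last term vanishes. Summing over $S$ and using \eqref{defect} gives $C_*E_S\le CE_S$.

If $\bar d>\rho/2$, sum over $S'=\{i:d_i\ge\rho/4\}$, which has at least $\rho N/4$ elements. On $S'$ we have $Y_{ii}\ge c$, by \eqref{exact} and \eqref{Qii}. Also $\|Ym\|^2\le N/\kappa^2$. Hence $C_*E\rho/4\le CE$.

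Both conclusions are false for large $C_*$. So $\Theta\le0$, and $|\cG-G|\le\frac12\sum_i\pi_i\le C_*E$ wherever $\bar d\le\rho/2$. \qed

\section{Self-averaging of the cavity variances}

In the rest of the paper we work on the event of Lemma \ref{unif}, intersected in case (II) with $\{\|J_0\|_\theta\le1/20\}$. By \eqref{rip}, its probability is at least $1-e^{-N^{1/3}}$.

\begin{lemma}\label{self}
For admissible $W$ and $m,m'$ in the open cube with $\bar d\le\rho$,
\[
\|V(m)-v(m)\|_F\le C\sqrt E,\qquad \|v(m)-v(m')\|_F\le C\|m-m'\| .
\]
\end{lemma}

\begin{proof}
With $\rho$ small in case (II), the number $x=\chi_1\chi_2$ satisfies $xB^2\le\beta^2$ in both cases. The denominators in \eqref{r} are then at least $1-\beta^2$ for all $r\ge0$. The left side of \eqref{r} minus the right side has $r$-derivative at least one. So an approximate solution lies within its residual of $r(x)$. In particular $r$ is Lipschitz on this range, which gives the second bound.

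For the first bound we differentiate along rotations, as in \cite{PV}. Fix a deterministic diagonal matrix $g$ with $0<g_i\le1$ and $\sum_ig_i\le\rho N$. Let $\widehat K$ be $F_1$ on all sites, with $a=g^{1/2}$ and $b=I$, and let $\Gamma=I+\widehat Kg$. Until the last step, all matrices are evaluated at $J=J_0$. By Proposition \ref{stab} with $d=g$, and by \eqref{rip}, we have $\|aJa\|\le\beta$ outside an event of probability $e^{-cN}$. In that case
\[
\Gamma=(I-Jg)^{-1},\qquad \widehat K=\Gamma J .
\]
All matrices and derivatives below are bounded, so the exceptional event is absorbed in the error terms. Put $z_i=\EE\widehat K_{ii}\in[0,C]$ and $u_i=\EE\Gamma_{ii}=1+g_iz_i$.

\emph{A rotation identity.} Let $Y(J)$ be regular on bipartite matrices of norm at most $B$, and equivariant under rotations of each layer. Put $y_i=\EE(\Gamma Y)_{ii}$. For $i\ne j$ in the same layer, let $X=e_ie_j^\top-e_je_i^\top$. The derivative of $\Gamma Y$ along $e^{tX}Je^{-tX}$ at $t=0$ is
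\[
\Gamma X\Gamma Y-\widehat KXg\Gamma Y-\Gamma YX .
\]
It has mean zero by invariance. Take its $(i,j)$ entry and use $(FXF')_{ij}=F_{ii}F'_{jj}-F_{ij}F'_{ij}$. Entries have variance $O(1/N)$ and off-diagonal entries are centered, so
\[
y_i=(u_i-z_ig_j)y_j+O(1/N).
\]
For $Y=J$ this reads $z_iu_j=z_ju_i+O(1/N)$. Thus $z_i/u_i=\nu_k+O(1/N)$ on layer $k$, for some $\nu_k\in[0,C]$. Substituting back and using $1-g_jz_j/u_j=1/u_j$, we obtain for general $Y$
\begin{equation}\label{ratio}
y_i/u_i=y_j/u_j+O(1/N).
\end{equation}

\emph{Identification of $\nu_k$.} Let $\psi_k$ and $\hat\chi_k$ be the layer averages of $u_i$ and $g_iu_i$. Then $\psi_k\ge1$ and $\psi_k=1+\nu_k\hat\chi_k+O(1/N)$. Let $\bar g$ equal $\bar g_k=\hat\chi_k/\psi_k$ on layer $k$, so that $\sum_i(g_i-\bar g_k)u_i=0$ on each layer. Since $\bar g_k\le\min(1,C\rho)$ with $C$ independent of $\rho$, we may assume $\bar g_1\bar g_2B^2\le\beta^2$.

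Put $\bar K=(I-J\bar g)^{-1}J$, and let $P_k$ project on layer $k$. The resolvent identity $\widehat K-\bar K=\bar K(g-\bar g)\Gamma J$ gives
\[
\tr P_k(\widehat K-\bar K)=\sum_i(g-\bar g)_{ii}\,(\Gamma JP_k\bar K)_{ii}.
\]
By \eqref{ratio} with $Y=JP_k\bar K$, its expectation is $O(1)$. Evaluating $\tr P_k\bar K$ by the singular value decomposition gives
\[
N_k\nu_k\psi_k=\bar g_{3-k}\sum_a\frac{\sigma_a^2}{1-\bar g_1\bar g_2\sigma_a^2}+O(1).
\]
Equivalently, up to errors $O(1/N)$,
\begin{equation}\label{nu}
\nu_1=\hat\chi_2r',\qquad \nu_2=\hat\chi_1r'/\alpha,\qquad\text{where}\quad
r'=\frac1{N_1}\sum_a\frac{\sigma_a^2}{\psi_1\psi_2-\hat\chi_1\hat\chi_2\sigma_a^2}.
\end{equation}

\emph{The actual couplings.} The relations above concern deterministic functions of $g$ and are uniform in $g$. We may therefore take $g=\Lambda^{-1}\preceq D$ for the given $J$ and $m$. With $\widehat K$ now evaluated at this $J$, we have $\Sigma=g+g\widehat Kg$. Hence
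\[
d_i=g_i(1+g_i\widehat K_{ii}),\qquad V_i=\frac{\widehat K_{ii}}{1+g_i\widehat K_{ii}} .
\]
Lemma \ref{unif} on the full set of sites gives $\sum_i(\widehat K_{ii}-z_i)^2\le CE$. So $V$ is within $C\sqrt E$, in Frobenius norm, of the layerwise constant matrix $\nu$, and $|\chi_k-\hat\chi_k|\le C\sqrt{E/N}$. By \eqref{nu} and the formula for $\psi_k$, the number $r'$ solves \eqref{r} at $x=\chi_1\chi_2$ with residual $O(\sqrt{E/N})$. Thus $|r'-r(x)|\le C\sqrt{E/N}$, which proves the first bound.
\end{proof}

\section{Proof of Theorem \ref{main}}

Let $W$ be admissible. Proposition \ref{stab} and Theorem \ref{free} apply to $J$. They also apply to $J+X$ for every symmetric $X$ with zero diagonal and $\|X\|_F\le\kappa/3$.

\subsection{Magnetizations}

Let $m$ lie in the open cube with $\bar d\le\rho/4$, and put $m'=m+\frac\rho{16}(\bar m-m)$. The function $\bar d$ is $2/\sqrt N$-Lipschitz, so $\bar d\le\rho/2$ on the segment from $m$ to $m'$. Since $\cG$ is convex and $\bar m$ is the minimizer, $\cG(m')-h^\top m'\le\cG(m)-h^\top m$. Theorem \ref{free} and strong convexity of $G$ then give
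\[
(\nabla G(m)-h)^\top(m'-m)+\frac\kappa2\|m'-m\|^2\le CE .
\]
Consequently,
\begin{equation}\label{mag}
\|m-\bar m\|^2\le C\big(E+\|\nabla G(m)-h\|^2\big).
\end{equation}

\subsection{Cross-correlations}

For the same $m$, we show that
\begin{equation}\label{cov}
\|\widehat\cC(m)-\cC\|_F\le C\big(E+\|m-\bar m\|^2\big).
\end{equation}
Since $v\succeq0$ and $J\preceq\beta D^{-1}$, we have $\|\widehat\cC(m)\|\le C$. Also $\|\cC\|_F\le N$. So \eqref{cov} is immediate if $\|m-\bar m\|>\rho\sqrt N/8$, and we may assume $\bar d(\bar m)\le\rho/2$.

Evaluate the free energies and $\Sigma$ at $\bar m$, and let $X$ be as above. Using the Gibbs law for $J$ as a trial law gives
\[
\cG_{J+X}\le\cG_J-\tfrac12\bar m^\top X\bar m-\tfrac12\tr(X\cC).
\]
For every $Y\succ0$ with diagonal $d$,
\[
\ln\det Y+\tr((J+X)Y)\le\tr(\Lambda D)-N-\ln\det(\Lambda-J-X),
\]
with equality at $X=0$, $Y=\Sigma$. As $\|\Sigma\|\|X\|\le1/3$, it follows that
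\[
\Omega_{J+X}-\Omega_J\le-\tfrac12\ln\det(I-\Sigma^{1/2}X\Sigma^{1/2})\le\tfrac12\tr(X\Sigma)+C\|X\|_F^2 .
\]
Combining these bounds with Theorem \ref{free} for $J$ and $J+X$ yields $\tr X(\cC-\Sigma)\le CE$. The matrix $\cC-\Sigma$ has zero diagonal, so we may choose $X$ proportional to it. Hence $\|\cC-\Sigma\|_F\le CE$.

Finally, put $g=\Lambda(\bar m)^{-1}$ and $g'=(D(m)^{-1}+v(m))^{-1}$. The resolvent identity gives
\[
\Sigma-\widehat\cC(m)=(I+\Sigma J)(g-g')(I+J\widehat\cC(m)).
\]
The function $d/(1+dV)$ is $1$-Lipschitz in each of $d\in[0,1]$ and $V\ge0$. By Lemma \ref{self}, $\|g-g'\|_F\le C(\sqrt E+\|m-\bar m\|)$. This proves \eqref{cov}.

Part (b) follows from \eqref{hess}, Lemma \ref{self}, \eqref{mag} and \eqref{cov}.

\subsection{The iteration}

Put $b_0=B+\alpha_0B^2+1$. Since $\|J-v\|\le b_0-1$, the recursion \eqref{alg} gives $\|\gamma(t)\|\le b_0\sqrt N$ for $t\ge t_0$.

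In case (I), let $\mathcal B$ be the open cube. In case (II), let $\mathcal B$ be its intersection with the ball of radius $\rho\sqrt N/8$ around $\operatorname{sign}h$. The set $\mathcal B$ is convex, and $\bar d\le\rho/4$ on it. It contains $\tanh(h+\gamma)$ whenever $\|\gamma\|\le b_0\sqrt N$. In case (II) this holds for large $h_*$, because at most $4b_0^2N/h_*^2$ sites have $|\gamma_i|>h_*/2$.

The continuous map $\gamma\mapsto(J-V(m))m$, with $m=\tanh(h+\gamma)$, preserves the ball $\|\gamma\|\le b_0\sqrt N$. By Brouwer's theorem it has a fixed point $\gamma^*$. The corresponding $m^*\in\mathcal B$ satisfies $\nabla G(m^*)=h$, so $\|m^*-\bar m\|^2\le CE$ by \eqref{mag}.

The remaining argument is the analysis of mirror descent from \cite{LFN}, with an error in the gradient. Write $\mathsf D_F(x,y)=F(x)-F(y)-\nabla F(y)^\top(x-y)$. Since $\nabla^2H=D^{-1}$, Proposition \ref{stab} gives, on $\mathcal B$,
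\[
\kappa\,\mathsf D_H\le\mathsf D_G\le8\,\mathsf D_H,\qquad \mathsf D_H(x,y)\ge\tfrac12\|x-y\|^2 .
\]
For $t\ge t_0$, put $m=m(t)$ and $m^+=m(t+1)$. Then \eqref{alg} reads
\[
\nabla H(m^+)=\nabla H(m)-\tfrac18(\nabla G(m)-h-\xi),\qquad \xi=(V(m)-v(m))m,
\]
and $\|\xi\|^2\le CE$ by Lemma \ref{self}. Expanding the definitions,
\begin{align*}
\mathsf D_H(m^*,m^+)&=\mathsf D_H(m^*,m)-\mathsf D_H(m^+,m)\\
&\quad+\tfrac18\big[\mathsf D_G(m^+,m)-\mathsf D_G(m^*,m)-\mathsf D_G(m^+,m^*)+\xi^\top(m^+-m^*)\big]\\
&\le\lambda\,\mathsf D_H(m^*,m)+\frac{\|\xi\|^2}{16\kappa}.
\end{align*}
Since $(\ln\cosh)''\le1$, we have $\mathsf D_H(m^*,m(t_0))\le\frac12\|\gamma(t_0)-\gamma^*\|^2\le CN$. Iterating gives
\[
\|m(t)-m^*\|^2\le C(N\lambda^{t-t_0}+E).
\]
Together with the bound on $\|m^*-\bar m\|$ and \eqref{cov}, this proves part (a). \qed

\begin{thebibliography}{99}
\bibitem{CO} B.~\c{C}akmak and M.~Opper, A dynamical mean-field theory for learning in restricted Boltzmann machines, \emph{J. Stat. Mech.} (2020).
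\bibitem{Bol} E.~Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Commun. Math. Phys.} 325 (2014).
\bibitem{Fan} Z.~Fan, Approximate message passing algorithms for rotationally invariant matrices, \emph{Ann. Statist.} 50 (2022).
\bibitem{FW} Z.~Fan and Y.~Wu, The replica-symmetric free energy for Ising spin glasses with orthogonally invariant couplings, arXiv:2105.02797.
\bibitem{FLS} Z.~Fan, Y.~Li and S.~Sen, TAP equations for orthogonally invariant spin glasses at high temperature, arXiv:2202.09325.
\bibitem{FMWW} Z.~Fan, T.~Misiakiewicz, L.~Wang and G.~G.~Wen, Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model, arXiv:2607.10102.
\bibitem{OAI} OpenAI, All-temperature pressure for orthogonally invariant Ising spin glasses, preprint, github.com/openai/math (2026).
\bibitem{CT} W.-K.~Chen and S.~Tang, On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization, arXiv:2011.00495.
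\bibitem{DLSS} E.~Davies, H.~Lee, J.~S.~Sandhu and J.~Shi, Potential Hessian Ascent III: Sampling the Sherrington--Kirkpatrick model at $\beta<1/2$, arXiv:2605.03718.
\bibitem{DHMR} H.~Du, B.~Huang, S.~Mohanty and A.~Rajaraman, Sampling from the Sherrington--Kirkpatrick model up to criticality, arXiv:2610.17717.
\bibitem{Wang} S.~Wang, Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$, arXiv:2608.22159.
\bibitem{OW} M.~Opper and O.~Winther, Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling, \emph{Phys. Rev. E} 64 (2001) 056131.
\bibitem{OPW} M.~Opper, U.~Paquet and O.~Winther, Perturbative corrections for approximate inference in Gaussian latent variable models, \emph{J. Mach. Learn. Res.} 14 (2013).
\bibitem{BER} A.~S.~Bandeira, A.~El~Alaoui and A.~R\"odder, Mixing of Glauber dynamics on high overlap Gibbs measures, arXiv:2607.06813.
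\bibitem{CLM} H.~Chen, S.~Liu and J.~Ma, Orthogonal approximate message passing algorithms for rectangular spiked matrix models with rotationally invariant noise, arXiv:2602.03283.
\bibitem{Rock} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press (1970).
\bibitem{Gin} J.~Ginibre, General formulation of Griffiths' inequalities, \emph{Commun. Math. Phys.} 16 (1970).
\bibitem{BB} R.~Bauerschmidt and T.~Bodineau, A very simple proof of the LSI for high temperature spin systems, \emph{J. Funct. Anal.} 276 (2019).
\bibitem{Meckes} E.~Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press (2019).
\bibitem{AS} S.~Aida and D.~Stroock, Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities, \emph{Math. Res. Lett.} 1 (1994).
\bibitem{PV} L.~Pastur and V.~Vasilchuk, On the law of addition of random matrices, \emph{Commun. Math. Phys.} 214 (2000).
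\bibitem{LFN} H.~Lu, R.~M.~Freund and Y.~Nesterov, Relatively smooth convex optimization by first-order methods, and applications, \emph{SIAM J. Optim.} 28 (2018).
\end{thebibliography}
\end{document}
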